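# *Opaque Graph Families*: Sharp worst-case exponents for the length of complete homomorphism distortion encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

The homomorphism distortion encoding of Carrasco et al. describes an attributed graph by its distances to a list of reference graphs. It loses no information about the underlying pseudo-metric when every graph of the given order is a reference. We show that, in the worst case, this list cannot be shortened beyond lower-order terms in the exponent. Our bounds hold even when all inputs are at finite distance from each other, and the references may have any size and any attributes in the given attribute space. For each nonzero finite-dimensional normed space, we construct a local vertex invariant for which (i) the $n$-vertex graphs with any fixed core of clique number $k\ge2$ need $2^{(1-1/k+o(1))n^2/2}$ references, and (ii) graphs of sufficiently large fixed treewidth $w$ need $2^{(w-O(w^{2/3}))n}$ references. Both exponents match the number of graphs to leading order. Moreover, (iii) for real attributes given by vertex degrees, bipartite graphs need $2^{\Theta(n^2)}$ references. The proofs construct large families in which each reference can single out at most one member.

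## 1 Introduction

A graph encoding is useful only if it is both expressive and short. For homomorphism *counts*, very few measurements are needed. Lovász (1967) proved that the counts from all graphs determine a graph, and Chen et al. (2021) showed that three adaptively chosen counts already suffice.

Carrasco et al. (2025) replace counts by the *homomorphism distortion* $\mathrm d_{\mathrm{HD}}$, which records how far vertex attributes must move under homomorphisms in both directions. Their encoding lists the distances from a graph to a family $\mathcal F$ of references. They prove a completeness result when $\mathcal F$ contains all $n$-vertex graphs, use a few cycles in their experiments, and leave the power of other families for future work. We ask how small a complete family can be.

**One real number per reference.** There is an easy obstruction: a reference is infinitely far from every graph with a different core, so each core needs its own references. The substantial question concerns graphs with a common core, such as connected bipartite graphs. Here, counting gives no lower bound, since one real number could identify a graph. For one of the two directions that make up $\mathrm d_{\mathrm{HD}}$, a single well-designed reference indeed always suffices (Proposition 5). We show that the symmetric distance behaves very differently.

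The quantity we study is a metric dimension in the sense of Slater (1975) and Harary and Melter (1976), with landmarks allowed outside the set to be resolved. The closest work on homomorphisms is by ten Cate et al. (2024), who study which properties are determined by finitely many tests for the existence of a homomorphism. Our strategy extends an idea from query learning: concepts with a common pairwise intersection are hard to identify (Angluin, 1988). In a similar spirit, Arias and Khardon (2004) derive query lower bounds from the large branching of the subsumption lattice. These works concern Boolean answers, whereas we must control both directions at all real thresholds. We know of no earlier lower bound for freely attributed references within one core.

Our **contributions** are as follows:

- For a suitable local invariant, we determine the leading exponent of the number of references needed for *every* nontrivial connected core. It equals that of the exhaustive family.
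- We prove a corresponding result for large fixed treewidth, where the distance between two inputs is computable in polynomial time.
- We show that real-valued degree attributes already force $2^{\Theta(n^2)}$ references on bipartite graphs.
- We identify two ways to avoid the bound, and what each of them costs.

## 2 Background

Graphs are finite, simple, undirected and nonempty. We fix a real normed space $\mathcal X$ with $0<\dim\mathcal X<\infty$; implicit constants may depend on it. An *attributed graph* is a graph $G$ with a function $f_G\colon V(G)\to\mathcal X$. The *cost* of a homomorphism $\varphi\colon G\to H$ is $\max_v\|f_G(v)-f_H(\varphi(v))\|$. Following Carrasco et al., let $\operatorname{dis}(G,H)$ be the least cost, or $\infty$ if there is no homomorphism, and put

$$\mathrm d_{\mathrm{HD}}(G,H)=\max\{\operatorname{dis}(G,H),\operatorname{dis}(H,G)\},\qquad \Gamma(G)_{\mathcal F}=[\mathrm d_{\mathrm{HD}}(F,G)]_{F\in\mathcal F}.$$

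Composing homomorphisms gives the triangle inequality for both $\operatorname{dis}$ and $\mathrm d_{\mathrm{HD}}$.

A *rooted-graph invariant* $\Psi$ assigns to $(G,v)$ a value in $\mathcal X$ that is preserved by isomorphisms. It equips each graph with the attributes $f_G(v)=\Psi(G,v)$. We write $\mathcal G_n$ for the connected $n$-vertex graphs up to isomorphism.

The *core* of a graph is the smallest graph with homomorphisms to and from it (Hell and Nešetřil, 2004). Let $\mathcal G_n(C)$ consist of the members of $\mathcal G_n$ with core $C$. Two graphs are at finite distance exactly when their cores agree. For $n\ge2$, the class $\mathcal G_n(K_2)$ consists of the connected bipartite graphs.

## 3 The Length of a Complete Encoding

A *reference* is any attributed graph. It may be disconnected or arbitrarily large, and its attributes need not come from $\Psi$. This is more freedom than Carrasco et al. allow, which strengthens our lower bounds. In particular, it covers learned references.

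**Definition 1 (Complete family).** Let $\mathcal C\subseteq\mathcal G_n$ be attributed by $\Psi$. A family $\mathcal F$ of references is *complete* on $\mathcal C$ if $\Gamma(G)_{\mathcal F}=\Gamma(H)_{\mathcal F}$ implies $\mathrm d_{\mathrm{HD}}(G,H)=0$ for all $G,H\in\mathcal C$. We denote the least size of such a family by $\rho_\Psi(\mathcal C)$.

The completeness argument of Carrasco et al. (Section 3.3) takes $\mathcal F=\mathcal C$ and inspects the coordinate $F=G$. It gives

$$\rho_\Psi(\mathcal C)\le|\mathcal C|.\tag{1}$$

Each reference in that argument recognizes one graph. We look for families on which no reference does better.

**Definition 2 (Opaque family).** A family of at least three attributed graphs, at pairwise positive and finite distances, is *opaque* if every reference has the same distance to all but at most one of its members.

**Lemma 1.** *Consider an opaque family with $N$ members.*

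1. *For every finite $\mathcal F$, at least $N-|\mathcal F|$ members share one encoding. Hence a complete family has at least $N-1$ references.*
2. *A randomized procedure that asks for the distances to $Q$ adaptively chosen references identifies a uniformly random member with probability at most $(Q+1)/N$.*

All proofs appear in the appendices.

### 3.1 A sharp exponent for every core

Let $\lambda(G,v)$ count the walks of length two that start at $v$ and end at a vertex of degree one. Three rounds of message passing compute this number.

**Theorem 2.** *There is a function $\theta\colon\mathbb N_0\to\mathcal X$ such that $\Psi=\theta\circ\lambda$ has the following property. Fix a connected core $C$ with clique number $k\ge2$. For all large $n$, the class $\mathcal G_n(C)$ contains an opaque family of size $N$, where*

$$\log_2N\ \ge\ \Bigl(1-\frac1k-O_C\bigl((\log n)^{-1/2}\bigr)\Bigr)\frac{n^2}{2}.$$

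*Consequently,*

$$\rho_\Psi(\mathcal G_n(C))=2^{(1-1/k+o(1))n^2/2}=|\mathcal G_n(C)|^{1-o(1)}.$$

Thus (1) has the optimal leading exponent within each of these classes. Any two members of the family have distance exactly $\delta$, where $\delta>0$ depends only on $\mathcal X$. The encoding therefore identifies graphs that are well separated, even in exact arithmetic.

### 3.2 Bounded treewidth and degree attributes

Carrasco et al. make individual distances computable by bounding the treewidth. The number of distances required remains essentially as large as the class permits.

**Theorem 3.** *Let $\Psi$ be as in Theorem 2, let $w$ be sufficiently large in terms of $\mathcal X$, and let $n$ be sufficiently large in terms of $w$ and $\mathcal X$. The class $\mathcal C$ of graphs in $\mathcal G_n$ of treewidth at most $w$ contains an opaque family of size $2^{(w-O(w^{2/3}))n}$, and*

$$w-O(w^{2/3})\ \le\ \tfrac1n\log_2\rho_\Psi(\mathcal C)\ \le\ w+O(\log w).$$

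If we give up the sharp constant in the exponent, a standard invariant suffices.

**Theorem 4.** *Let $\mathcal X=\mathbb R$ and $\Psi(G,v)=\deg_G(v)$. For all large $n$, the connected bipartite $n$-vertex graphs contain an opaque family of size $2^{\Omega(n^2)}$. Hence $\rho_\Psi(\mathcal G_n(K_2))=2^{\Theta(n^2)}$.*

### 3.3 How opacity arises

We construct graphs $G_x$ such that, for every reference $F$, all $x\ne y$ and all $z$,

$$\operatorname{dis}(F,G_z)\le\max\{\operatorname{dis}(F,G_x),\operatorname{dis}(F,G_y)\},\tag{2}$$

$$\operatorname{dis}(G_z,F)\le\max\{\operatorname{dis}(G_x,F),\operatorname{dis}(F,G_y)\}.\tag{3}$$

A reference that is close to two members is then close to all of them.

**Merging two homomorphisms.** The index $x$ is stored in the chords of a long path. The chords form groups, each of a prescribed size. Two different indices have fewer common chords in some group, and a small graph shared by all members can detect this shortfall. This lets us merge homomorphisms into $G_x$ and $G_y$ into a homomorphism into the shared part, which gives (2).

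**A fuse.** A further gadget, of constant size, ensures that any route $G_x\to F\to G_y$ leaves a vertex in $F$ that can stand in for two different attribute values. Every $G_z$ can use that vertex to map into $F$, which gives (3). The difficulty is to make this gadget compatible with merging. We achieve this with four elements that override one another cyclically.

## 4 Two Ways Around the Bound and Their Price

The first option is to discard one direction of the distance. By (2), our lower bounds persist for the encoding $[\operatorname{dis}(F,G)]_{F\in\mathcal F}$. The opposite direction admits an elementary shortcut.

**Proposition 5 (One-sided encoding).** *For every finite set of connected attributed graphs, there is a connected reference $F$ such that $\operatorname{dis}(G,F)=\operatorname{dis}(H,F)$ implies $\mathrm d_{\mathrm{HD}}(G,H)=0$ on that set.*

Taking the maximum of the two directions can therefore raise the required number of references from $1$ to $2^{\Theta(n^2)}$. The reference we construct is expensive, however: it contains a slightly shifted copy of one input from each class of graphs at distance zero.

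The second option is to strengthen $\Psi$. Carrasco et al. show that an injective $\Psi$ makes $\mathrm d_{\mathrm{HD}}$ separate all non-isomorphic graphs. For real attributes it also shortens the encoding. But every $\Psi$ that achieves this separation, injective or not, already solves graph isomorphism without any search for homomorphisms.

**Proposition 6 (Strong invariants).**

1. *If $\mathcal X=\mathbb R$ and $\Psi$ is injective on rooted isomorphism types, then $\rho_\Psi(\mathcal G_n(C))\le1$.*
2. *Suppose that, under $\Psi$, connected graphs of equal order at distance zero are isomorphic. Then isomorphism of two connected $n$-vertex graphs can be decided by evaluating $\Psi$ on two graphs of order $3n+1$ and making $2n+1$ equality tests.*

Injectivity alone gives no useful margin. If an invariant differs from that of Theorem 2 by at most $\varepsilon$, the triangle inequality shows that the distances from any reference to all but one member of our family agree to within $2\varepsilon$. The members themselves remain at least $\delta-2\varepsilon$ apart.

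## 5 Discussion

Using every graph as a reference is optimal in the worst case, up to lower-order terms in the exponent. Larger references, learned attributes and adaptive choices do not change this. A general guarantee for short distortion encodings must therefore restrict the inputs or the invariant, or record the two directions separately.

**Limitations and future work.** Our results are worst-case statements. They do not cover the random-walk, shortest-path or resistance attributes used in the experiments of Carrasco et al., nor inputs of treewidth one or two. The construction depends on the fixed finite-dimensional space $\mathcal X$ in which the references take their attributes. We do not know whether the same bounds hold in infinite-dimensional Hilbert space, or for inputs with only two attribute values.

## References

- D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.
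- M. Arias and R. Khardon. The subsumption lattice and query learning. *ALT*, 2004.
- L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8(1), 2012.
- M. Carrasco, O. Zaghen, K. Sumaraj, E. Bekkers and B. Rieck. Graph homomorphism distortion: A structural (pseudo)-metric for attributed graphs. arXiv:2511.03068, 2025.
- B. ten Cate, V. Dalmau, P. G. Kolaitis and W.-L. Wu. When do homomorphism counts help in query algorithms? *ICDT*, 2024.
- Y. Chen, J. Flum, M. Liu and Z. Xun. On algorithms based on finitely many homomorphism counts. arXiv:2111.13269, 2021.
- F. Harary and R. A. Melter. On the metric dimension of a graph. *Ars Combinatoria* 2, 1976.
- P. Hell and J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.
- L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae* 18, 1967.
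- P. J. Slater. Leaves of trees. *Congressus Numerantium* 14, 1975.

## A Construction of Opaque Families

The product $G\times H$ has vertex set $V(G)\times V(H)$, and two pairs are adjacent when they are adjacent in both coordinates. Combining homomorphisms through a map out of a product is the standard polymorphism technique from constraint satisfaction. The closure property in Lemma 8(1) is an instance of absorption (Barto and Kozik, 2012). We need no results from that theory.

### A.1 Storing the index

Fix $k\ge2$, a multiple $g\ge6$ of $k$, and $m\ge2$. Write $[g]=\{1,\dots,g\}$ and set

$$D=\{(i,j)\in[g]^2:\ i\not\equiv j\ (\mathrm{mod}\ k),\ \ i-j\not\equiv\pm1\ (\mathrm{mod}\ g)\},\qquad h=\lfloor|D|/2\rfloor.$$

Then $|D|=(1-1/k)g^2-2g\ge6$.

Let $U$ be the graph on $[g]\cup\{\mathsf{root},\mathsf{end}\}$ whose edges are those of the cycle $1,2,\dots,g,1$, the pairs in $D$, and the pairs $\{\mathsf{root},1\}$ and $\{g,\mathsf{end}\}$. A *sorted graph* is a graph with a homomorphism to $U$, whose values we call *sorts*, that has exactly one vertex of sort $\mathsf{root}$ and one of sort $\mathsf{end}$.

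An edge is a *chord* if its sorts form a pair in $D$. A *block* consists of $g$ vertices of sorts $1,\dots,g$, joined in a path in this order. For sorted graphs $B,B'$, let $B\otimes B'$ be the sorted graph induced in $B\times B'$ by the pairs of equal sort.

**Selectors.** For $\ell\ge2$, let $T_\ell$ be the directed path $0\to1\to\dots\to\ell+1$ with loops at $0$ and $\ell+1$. Let $T_3^\circ$ be $T_3$ with an additional loop at $2$. We call these digraphs *selectors*.

A *run* is a directed walk $\sigma_1,\dots,\sigma_m$ with $\sigma_1\in\{0,1\}$ and $\sigma_m\in\{\ell,\ell+1\}$. There are unique $r<s$ with $\sigma_r=1$ and $\sigma_s=\ell$, and we say that the run *selects* $(r,s)$. Runs of $T_\ell$ select exactly the pairs with $s-r=\ell-1$. Runs of $T_3^\circ$ select exactly those with $s-r\ge2$.

Fix a finite set $\mathcal T$ of selectors containing $T_2$, and let $\Pi$ be the set of pairs that they select.

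**The graphs $A_x$.** An *index* is a tuple $x=(x_{rs})_{(r,s)\in\Pi}$ of $h$-element subsets of $D$. The number $N$ of indices satisfies

$$\log_2N=|\Pi|\log_2\binom{|D|}{h}\ \ge\ |\Pi|\bigl(|D|-\log_2(|D|+1)\bigr)=|\Pi|\,g^2\Bigl(1-\frac1k-O(1/g)\Bigr).\tag{4}$$

The graph $A_x$ has a *spine*, which is a path from the root through $m$ consecutive blocks to the end. Write $(r,i)$ for vertex $i$ of block $r$. The remaining edges of $A_x$ are the chords $\{(r,i),(s,j)\}$ with $(r,s)\in\Pi$ and $(i,j)\in x_{rs}$.

**The graph $K$.** Start with a root and an end. For each $T\in\mathcal T$ and each $S\subseteq D$ with $|S|<h$, add a *piece* $K_{T,S}$ with one block for each state of $T$ and the following edges:

- For each arc $\sigma\to\sigma'$, including loops, join the last vertex of block $\sigma$ to the first vertex of block $\sigma'$.
- Join the root to the first vertices of blocks $0$ and $1$. Join the end to the last vertices of blocks $\ell$ and $\ell+1$.
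- Add all possible chords inside the piece, with one exception: for $(i,j)\in D$, join vertex $i$ of block $1$ to vertex $j$ of block $\ell$ only if $(i,j)\in S$.

**Lemma 7.** *Let $x\ne y$.*

1. *There is no sort-preserving homomorphism from $A_x$ to $A_y$ or to $K$.*
2. *There is a sort-preserving homomorphism $A_x\otimes A_y\to K$.*

*Proof.* (1) Chords never join cyclically consecutive sorts. By induction from the root, a sort-preserving homomorphism $A_x\to A_y$ therefore fixes the spine. This gives $x_{rs}\subseteq y_{rs}$ for all $(r,s)\in\Pi$. Since these sets have equal size, $x=y$.

For the same reason, a sort-preserving homomorphism $A_x\to K$ sends the blocks of the spine to blocks of one piece $K_{T,S}$, following a run of $T$. If the run selects $(r,s)$, then $x_{rs}\subseteq S$. This contradicts $|S|<h$.

(2) Choose $(r,s)$ with $x_{rs}\ne y_{rs}$ and put $S=x_{rs}\cap y_{rs}$, so that $|S|<h$. Choose a run $\sigma_1,\dots,\sigma_m$ of some $T\in\mathcal T$ that selects $(r,s)$. Map root to root and end to end. Send $((c,i),(c',i))$ to vertex $i$ of a block of $K_{T,S}$, namely block $\sigma_c$ if $c=c'$ and block $0$ otherwise.

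An edge that is not a chord moves both coordinates one step in the same direction along the spines. It thus lies entirely on the diagonal or entirely off it. In the first case it is preserved because we follow a run. In the second it is preserved because state $0$ has a loop.

A chord can fail to be preserved only if its image lies between blocks $1$ and $\ell$. Such a chord joins $((r,i),(r,i))$ to $((s,j),(s,j))$. Then $(i,j)\in x_{rs}\cap y_{rs}=S$, so its image is an edge. ∎

### A.2 The fuse

By compactness, there is a finite set $P$ of nonzero vectors in the closed unit ball of $\mathcal X$ such that every point of that ball is within distance $1$ of $P$. For $\mathcal X=\mathbb R$, take $P=\{-1,1\}$. Put $\delta=\min_{p\in P}\|p\|/2$.

For each $p\in P$, introduce new symbols

$$E_p=\{e^p_0,e^p_1,e^p_2,e^p_3\},\qquad \Omega_p=E_p\cup\{b^p_0,b^p_1\}.$$

Subscripts of $e$ are read modulo $4$, and subscripts of $b$ modulo $2$. Let $E=\bigcup_pE_p$ and $\Omega=\{o\}\cup\bigcup_p\Omega_p$, where $o$ is one more symbol. Define attributes by $f(o)=0$ and

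$$f(e_i^p)=f(b_i^p)=\begin{cases}p/2&i\text{ even},\\ p&i\text{ odd}.\end{cases}$$

Define a product on $\Omega$ by

$$o\cdot a=a\cdot o=o,\qquad e_i^p\cdot b_j^p=b_j^p,\qquad e_i^p\cdot e_{i+1}^p=e_{i+1}^p\cdot e_i^p=b_{i+1}^p,$$

and $a\cdot a'=a$ in all other cases. In every case,

$$f(a\cdot a')\in\{f(a),f(a')\}.\tag{5}$$

A map $E_p\to\Omega_p\cup\{o\}$ is *spoiled at $i$* if it avoids $o$ and sends $e_i^p$ to $b_{i+1}^p$. It is *broken* if it is constant or is spoiled at some $i$. Let $\Lambda$ consist of the maps $\tau\colon E\to\Omega$ whose restriction to each $E_p$ is either the identity or broken. Write $\iota\in\Lambda$ for the identity. We multiply maps pointwise.

**Lemma 8.**

1. *We have $\iota\cdot\iota=\iota$. If $\tau,\tau'\in\Lambda$ are not both $\iota$, then $\tau\cdot\tau'\in\Lambda\setminus\{\iota\}$.*
2. *For each $\tau\in\Lambda\setminus\{\iota\}$, there are $p\in P$ and $e\in E_p$ such that the segment $[f(e),f(\tau(e))]$ contains both $p/2$ and $p$.*
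3. *Let $a\in E_p\cup\{o\}$, and let $\eta_{p,a}\colon\Omega\to\Omega$ send all of $\Omega_p$ to $a$ and fix everything else. Then $\eta_{p,a}\circ\tau\in\Lambda\setminus\{\iota\}$ for all $\tau\in\Lambda$.*

*Proof.* (1) The first claim follows from $e\cdot e=e$. For the second, fix $p$ and omit it from the superscripts. Consider two maps on $E_p$, each the identity or broken, and at least one broken. It suffices to show that their product is broken.

If either factor is the constant $o$, so is the product. Otherwise, both factors and their product avoid $o$. A constant map with value $b_j$ is spoiled, so the following cases are exhaustive:

- The left factor is spoiled at $i$. Then so is the product, because $b_{i+1}\cdot a=b_{i+1}$ for $a\ne o$.
- The left factor is not spoiled, and the right factor is spoiled at $i$. The left factor takes values in $E_p$, so the product is spoiled at $i$.
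- Both factors are constant. Then the product is constant.
- One factor is the identity and the other is the constant $e_j$. The product sends $e_{j-1}$ to $b_j$, so it is spoiled at $j-1$.

(2) Choose $p$ such that $\tau$ is broken on $E_p$. If it is the constant $o$ there, take $e=e_1^p$, for which the segment is $[p,0]$. Otherwise, some $e\in E_p$ satisfies $\{f(e),f(\tau(e))\}=\{p/2,p\}$.

(3) On $E_p$, the map $\tau$ is either the constant $o$ or takes all its values in $\Omega_p$. The composition is therefore constant on $E_p$. The other restrictions do not change. ∎

### A.3 The graphs $G_x$

Let $C$ be a connected core containing a clique $c_0,\dots,c_{k-1}$. The *body* of $G_x$ consists of:

- the *fuse* $\Omega$, whose vertices share one new sort;
- for each $(e,a)\in E\times\Omega$, a *connector* $(e,a)$, which has the new sort $e$ and is adjacent to $a$;
- disjoint *components*, namely $A_x$ and $K$, both labelled $\iota$, and a copy $U_\tau$ of $U$ labelled $\tau$ for each $\tau\in\Lambda\setminus\{\iota\}$.

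The root of each component with label $\tau$ is joined to the connectors $(e,\tau(e))$ for all $e\in E$.

Each body vertex has a *part* in $V(C)$, determined by its sort. Sort $i\in[g]$ has part $c_{i\bmod k}$. Roots and fuse vertices have part $c_0$, while ends and connectors have part $c_1$. Adjacent vertices have adjacent parts.

Extend the numbering $1,\dots,g$ to all $q=g+2+|E|$ sorts other than that of the fuse. Fix a unit vector $\mathbf u\in\mathcal X$ and give the vertices of sort $j$ the attribute $10j\mathbf u$. Fuse vertices keep their attributes from Appendix A.2.

For each $a\in\Omega$, take the point at distance $4$ from $10j\mathbf u$ on the segment $[10j\mathbf u,f(a)]$. Let $W_j$ be the set of these points, and let $W=W_1\cup\dots\cup W_q$. Taking $a=o$ shows that $(10j-4)\mathbf u\in W_j$.

To finish $G_x$, add a *hub* with attribute $\xi$ and part $c$ for each $(\xi,c)\in W\times V(C)$. Join it to every body vertex and every hub whose part is adjacent to $c$. Hubs have no sort.

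The graph $G_x$ is connected. It maps to $C$ by parts, and the hubs with any one attribute form a copy of $C$, so its core is $C$. Writing $f$ for all attribute functions, we have:

- **(H1)** Unless $v,v'$ are body vertices of the same sort, the segment $[f(v),f(v')]$ meets $W$.
- **(H2)** The attribute of a body vertex is at distance at least $4$ from that of every hub and of every body vertex of another sort.

Property (H1) follows from the definition of $W$. For (H2), attributes of different sorts are at least $9$ apart, and every point of $W_j$ is at distance exactly $4$ from $10j\mathbf u$. The rest of this appendix applies to any finite set $W$ satisfying (H1) and (H2).

**Lemma 9 (Merging).** *The graphs $G_x$ satisfy (2).*

*Proof.* Let $x\ne y$. We define $\mu\colon G_x\times G_y\to G_z$ so that $\mu(v_1,v_2)$ has the part of $v_1$ and an attribute in $[f(v_1),f(v_2)]$.

Unless $v_1,v_2$ are body vertices of the same sort, choose a hub with these two properties, using (H1). On pairs of fuse vertices and pairs of connectors of the same sort, put

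$$\mu(a,a')=a\cdot a',\qquad \mu\bigl((e,a),(e,a')\bigr)=(e,a\cdot a').$$

Every remaining pair lies in $B\otimes B'$ for components $B$ of $G_x$ and $B'$ of $G_y$. Let their labels be $\tau$ and $\tau'$.

- If $B=A_x$ and $B'=A_y$, map $B\otimes B'$ to $K$ by Lemma 7(2).
- If both labels are $\iota$ and one of the components is $K$, project onto that component.
- Otherwise, map to $U_{\tau\cdot\tau'}$ by sorts. This component exists by Lemma 8(1).

In each case we obtain a sort-preserving homomorphism into a component labelled $\tau\cdot\tau'$. The requirement on attributes follows from (5) on the fuse, and from preservation of sorts on the other pairs of equal sort.

Consider an edge of $G_x\times G_y$. The images of its endpoints have adjacent parts, so they are adjacent if either is a hub. Edges inside some $B\otimes B'$ are preserved by construction, as are edges between connector pairs and fuse pairs. The only other edges join a pair of roots, with labels $\tau,\tau'$, to a pair $((e,\tau(e)),(e,\tau'(e)))$. Their images are a root with label $\tau\cdot\tau'$ and its neighbor $(e,\tau(e)\cdot\tau'(e))$. Thus $\mu$ is a homomorphism.

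If $\alpha\colon F\to G_x$ and $\beta\colon F\to G_y$ have cost at most $t$, then so does $v\mapsto\mu(\alpha(v),\beta(v))$, because balls in $\mathcal X$ are convex. ∎

**Lemma 10 (Maps between members).**

1. *Let $x\ne y$, and let $\gamma\colon G_x\to G_y$ have cost less than $2$. Then there are $p\in P$ and $e\in E_p$ such that $[f(e),f(\gamma(e))]$ contains $p/2$ and $p$.*
2. *For all $x,z$, all $p\in P$ and all $a\in E_p\cup\{o\}$, there is a homomorphism $\eta\colon G_z\to G_x$ that sends $\Omega_p$ to $a$ and preserves the attributes of all other vertices.*

*In particular, $\mathrm d_{\mathrm{HD}}(G_x,G_y)=\delta$ for $x\ne y$.*

*Proof.* (1) By (H2), $\gamma$ maps body vertices to body vertices of the same sort. Since $A_x$ is connected, it maps into one component of $G_y$. By Lemma 7(1), this component is some $U_\tau$ with $\tau\ne\iota$.

For each $e\in E$, the connector $(e,e)$ is adjacent to the root of $A_x$. Its image must be $(e,\tau(e))$, the only neighbor of sort $e$ of the root of $U_\tau$. The only fuse neighbor of that connector is $\tau(e)$, so $\gamma(e)=\tau(e)$. Now apply Lemma 8(2).

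(2) Use $\eta_{p,a}$ on the fuse, and send each connector $(e,a')$ to $(e,\eta_{p,a}(a'))$. Map each component labelled $\tau$ by sorts to $U_{\eta_{p,a}\circ\tau}$, which exists by Lemma 8(3). Fix the hubs. This map preserves the edges of the body by construction. It preserves the edges at hubs because it preserves parts.

Finally, (1) gives $\operatorname{dis}(G_x,G_y)\ge\delta$. The reverse inequality follows from (2), with $p$ of least norm and $a=e_0^p$. ∎

**Lemma 11 (Triggering the fuse).** *The graphs $G_x$ satisfy (3).*

*Proof.* Let $x\ne y$, and let $\alpha\colon G_x\to F$ and $\beta\colon F\to G_y$ have cost at most $t$. We claim that there are $p\in P$ and $a\in E_p\cup\{o\}$ such that $\xi=f_F(\alpha(a))$ is within distance $t$ of both $p/2$ and $p$.

If $t<1$, then $\beta\circ\alpha$ has cost less than $2$. Take $p$ and $a=e$ from Lemma 10(1). The closed ball of radius $t$ about $\xi$ contains $f(e)$ and $f(\beta(\alpha(e)))$. It therefore contains the segment between them, and hence $p/2$ and $p$.

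If $t\ge1$, take $a=o$, so that $\|\xi\|\le t$. Choose $p\in P$ with $\|\xi/t-p\|\le1$. Then

$$\|\xi-p\|\le(1-1/t)\|\xi\|+1\le t.$$

The ball contains $0$ and $p$, and hence also $p/2$. This proves the claim.

Let $\eta\colon G_z\to G_x$ be the map of Lemma 10(2) for this $p$ and $a$. The composition $\alpha\circ\eta$ moves the attributes of $\Omega_p$ by at most $t$, by the claim. It moves every other attribute by at most $t$, because $\eta$ preserves it. Thus $\operatorname{dis}(G_z,F)\le t$. ∎

**Proposition 12.** *The family $(G_x)$ is opaque.*

*Proof.* It has at least $\binom63$ members, at pairwise distance $\delta$. Fix a reference $F$ and write $d_x=\mathrm d_{\mathrm{HD}}(F,G_x)\in[0,\infty]$. By (2) and (3), we have $d_z\le\max\{d_x,d_y\}$ whenever $x\ne y$. Choose $x$ minimizing $d_x$. For all $y,z\ne x$, we get $d_z\le d_y$ and, symmetrically, $d_y\le d_z$. ∎

## B Proofs of the Bounds on Encoding Length

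*Proof of Lemma 1.* For each reference, call the distance shared by all but at most one member its *default*. At most $|\mathcal F|$ members deviate from the default in some coordinate. The others share one encoding, which proves (1).

For (2), fix the random choices of the procedure and follow its execution on default answers. At most $Q$ members deviate from this execution. All others produce the same output, which is correct for at most one of them. Averaging over the random choices gives the bound. ∎

**Realizing the attributes by an invariant.** Replacing each member by a graph at distance zero from it preserves opacity, as well as (2) and (3). We use this to obtain attributes induced by $\Psi$.

List without repetition the value $6\mathbf u\in W_1$, then the attributes of $\Omega$, and then $10j\mathbf u$ and the points of $W_j$ for $j=1,2,\dots$. Call the list $\theta(0),\theta(1),\dots$. It depends only on the choices of $P$ and $\mathbf u$ in $\mathcal X$. Every attribute of $G_x$ is $\theta(i)$ for some $i=O(g)$.

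Partition $V(G_x)$ into classes according to attribute and part. For each class with attribute $\theta(i)$, where $i\ge1$, add a *tag* vertex adjacent to the whole class, and attach $i$ new leaves to the tag. This adds $O(|V(C)|g)$ tags and $O(|V(C)|g^2)$ leaves. We may also add any number of *padding* vertices, each adjacent to two fixed hubs of the same part. Call the resulting connected graph $G_x^+$.

Every original vertex has at least two hub neighbors, so the new leaves are the only vertices of degree one. It follows that $\lambda=i$ on each class with attribute $\theta(i)$, including $i=0$, and on the leaves of its tag. On tags and padding vertices, $\lambda=0$. Hence $\Psi=\theta\circ\lambda$ extends the attributes of $G_x$.

Map each tag or padding vertex to a hub with attribute $\theta(0)$, in a part adjacent to that of its neighbors in $G_x$. Map the leaves of each tag to a vertex of the corresponding class. This is an attribute-preserving retraction onto $G_x$. Therefore $\mathrm d_{\mathrm{HD}}(G_x^+,G_x)=0$, and $G_x^+$ has core $C$.

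*Proof of Theorem 2.* Let $g$ be the largest multiple of $k$ with $g^2\le\frac12\log_2n$. Take $\mathcal T=\{T_2,T_3^\circ\}$, so that $|\Pi|=\binom m2$.

Before padding, the number of vertices of $G_x^+$ outside the $m$ blocks of $A_x$ does not depend on $m$ or $x$. It is $O_C(g2^{g^2})=O_C(\sqrt{n\log n})$. We can therefore choose $m$ with $mg=n-O_C(\sqrt{n\log n})$ and pad to exactly $n$ vertices. Proposition 12 and (4) give an opaque family in $\mathcal G_n(C)$ with

$$\log_2N\ge\Bigl(1-\frac1k-O_C(1/g)\Bigr)\frac{n^2}2.$$

For the upper bound, there are $|V(C)|^n$ maps $[n]\to V(C)$. For each of them, the pairs mapped to edges of $C$ form a $K_{k+1}$-free graph. By Turán's theorem, there are at most $(1-1/k)n^2/2$ such pairs. Thus

$$N-1\ \le\ \rho_\Psi(\mathcal G_n(C))\ \le\ |\mathcal G_n(C)|\ \le\ |V(C)|^n\,2^{(1-1/k)n^2/2},$$

where the first two inequalities are Lemma 1 and (1). ∎

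*Proof of Theorem 3.* Take $k=g=\lceil w^{1/3}\rceil$, $C=K_k$ and $\mathcal T=\{T_2,\dots,T_{L+1}\}$, with $L$ chosen below. Then $\Pi$ consists of the pairs with $1\le s-r\le L$.

Delete from $G_x^+$ the hubs, the tags, the connectors, the fuse, and the root and end of $K$. This removes $O(g^2)$ vertices. Each remaining connected component is one of the following:

- an isolated vertex;
- a copy of $U$, with $g+2$ vertices;
- a piece of $K$, with at most $(L+3)g$ vertices;
- the graph $A_x$, in which adjacent vertices are fewer than $(L+1)g$ positions apart on the spine.

For $A_x$, the sets of $(L+1)g$ consecutive spine vertices form a path decomposition. Hence $G_x^+$ has treewidth at most $(L+3)g+O(g^2)$. Choose $L$ so that this bound is at most $w$ and $Lg=w-O(w^{2/3})$.

For large $n$, choose $m=n/g-O_w(1)$ and pad to $n$ vertices. Then $|\Pi|=Ln/g-O_w(1)$, and (4) gives

$$\log_2N\ge Lg\,(1-O(1/g))\,n-O_w(1)=\bigl(w-O(w^{2/3})\bigr)n.$$

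For the upper bound, every graph of treewidth at most $w$ on $n>w$ vertices is a spanning subgraph of a $w$-tree. A $w$-tree has at most $wn$ edges. It has a tree decomposition with $n-w$ bags of size $w+1$, in which adjacent bags share $w$ vertices. Up to isomorphism, it is specified by a rooted plane tree, for which there are at most $4^n$ choices, and by the vertex that each non-root bag drops from its parent. Thus $|\mathcal C|\le(4(w+1)2^w)^n$. Apply Lemma 1 and (1). ∎

*Proof of Theorem 4.* Use Appendix A with $C=K_2$, $g=6$, $\mathcal T=\{T_2,T_3^\circ\}$, $P=\{-1,1\}$ and $\mathbf u=1$. Add the value $11/2$ to $W$, which preserves (H1) and (H2). We use no tags. Choose $m$ so that the common order $n_0$ of the graphs $G_x$ lies between $n/40$ and $n/20$. There are $20^{\binom m2}=2^{\Omega(n^2)}$ indices.

Put $\Delta=2n_0$ and replace $f$ by $f'=\Delta+2(f-6)$. This preserves opacity, because the inverse affine map can be applied to any reference. The new attributes are integers of the form $\Delta+O(1)$, so they lie in $(n_0,3n_0)$ for large $n$. Both sides of the bipartition contain hubs with attributes $\Delta$ and $\Delta-1$. We add vertices with these two attributes until every degree equals the corresponding attribute.

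*Step 1: balancing the sides.* Let $I$ be the sum of $f'$ on the left side minus its sum on the right, so that $|I|\le3n_0^2$. Write

$$I=n_1\Delta+n_2(\Delta-1),\qquad n_1,n_2\in\mathbb Z,\quad 0\le n_2<2\Delta.$$

There are two solutions, and their values of $n_1+n_2$ differ by one. Both satisfy $|n_1|+n_2\le10n_0$.

Add $n_2$ isolated vertices with attribute $\Delta-1$ on the right. Add $|n_1|$ isolated vertices with attribute $\Delta$, on the right if $n_1\ge0$ and on the left otherwise. The attribute sums of the two sides now agree. Choose the solution for which the resulting order $n'\le11n_0$ has the parity of $n$, and put $M=(n-n')/2\ge4n_0$.

*Step 2: filling the degrees.* Each deficit $f'(v)-\deg(v)$ lies in $[1,3n_0]$, and the deficits have the same sum on both sides. Add left vertices $l_i$ and right vertices $r_i$ for $i\in\mathbb Z_M$, all with attribute $\Delta$.

Process the old left vertices in turn. Join each one to as many of the next vertices in the cyclic sequence $r_0,r_1,\dots$ as its deficit requires. No edge is repeated, because every deficit is less than $M$. Do the same for the old right vertices, using $l_0,l_1,\dots$.

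Since the total deficits agree, $l_i$ and $r_i$ now have the same degree. This degree is $\kappa$ or $\kappa+1$, for some $\kappa\le n_0$ independent of $i$. Join each $l_i$ to $r_{i+1},\dots,r_{i+\Delta-\kappa-1}$, and also to $r_i$ if their degree was $\kappa$.

The result is a bipartite graph on $n$ vertices in which every attribute equals the degree. It is connected, because $\Delta-\kappa-1\ge2$ and every old vertex had a positive deficit. Sending each added vertex to the hub with the same side and attribute is an attribute-preserving retraction onto $G_x$. The new graphs therefore form an opaque family. Lemma 1 gives the lower bound, and (1) gives the upper bound. ∎

## C Proofs for Section 4

*Proof of Proposition 5.* Choose representatives $H_1,\dots,H_N$ of the classes of graphs at distance zero. The relation $\operatorname{dis}(H_i,H_j)=0$ is a partial order on them, so we may number them such that it implies $i\le j$. Choose $\varepsilon>0$ such that distinct attribute values are more than $2N\varepsilon$ apart.

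Form the disjoint union of the $H_j$, translating the attributes of $H_j$ by $j\varepsilon\mathbf u$ for a unit vector $\mathbf u$. Obtain $F$ by adding one vertex adjacent to all others, with an attribute farther than $N\varepsilon$ from every original value.

A homomorphism $H_i\to F$ of cost at most $N\varepsilon$ avoids the new vertex, so its image lies in one $H_j$. As a map to the untranslated $H_j$, it has cost at most $2N\varepsilon$, and hence cost zero. Thus $j\ge i$, and its cost as a map to $F$ is $j\varepsilon$. The inclusion of $H_i$ attains $j=i$. Therefore $\operatorname{dis}(H_i,F)=i\varepsilon$, and these values are distinct. ∎

*Proof of Proposition 6.* (1) Let $F$ be $C$ with a constant attribute $c$ below all values that occur on $\mathcal G_n(C)$. For $G$ in this class,

$$\operatorname{dis}(F,G)\le\max f_G-c=\operatorname{dis}(G,F).$$

So $\mathrm d_{\mathrm{HD}}(F,G)$ determines $\max f_G$, which determines $G$ because $\Psi$ is injective.

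(2) Let $A,B$ be connected graphs of order $n$. Obtain $G$ from $A\sqcup A\sqcup B$, and $H$ from $A\sqcup B\sqcup B$, by adding an apex adjacent to all vertices. In each of them, fix a copy of the graph $J$ formed by the apex, one $A$ and one $B$. We claim that $A\simeq B$ exactly when $f_G$ and $f_H$ agree on the $2n+1$ vertices of $J$.

If $A\simeq B$, some isomorphism $G\to H$ fixes $J$ pointwise, so the attributes agree.

Conversely, suppose that they agree. Exchanging the two copies of $A$ in $G$ is an automorphism, so folding one onto the other preserves attributes. The same holds for the copies of $B$ in $H$. Both graphs thus retract onto the same attributed graph $J$, and $\mathrm d_{\mathrm{HD}}(G,H)=0$. By hypothesis, $G\simeq H$. In each graph the apex is the only vertex of degree $3n$. Deleting it and comparing connected components gives $A\simeq B$. ∎
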